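# A Short Proof of the Corrected Optimal Strategy Theorem for Dynamic Minimax Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Yang and Luo (2025), which solves each stage of a multi-period minimax portfolio problem with short selling, positive wealth and positive asset deviations. The original proof analyzes a Kuhn–Tucker system separately for each sign of the coefficient of future wealth. The present proof uses the triangle inequality and the intermediate value theorem, verifies the four portfolio formulas in one computation, and quotes no optimization theorem. The published statement needs two corrections: its existence threshold omits a factor, and one index is shifted by one. An example shows that both corrections are necessary. The corrected theorem is proved in full, and it contains every portfolio formula of the published one.

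**Keywords:** minimax risk; portfolio selection; dynamic programming; weighted median

**MSC:** 91G10; 90C05

## 1. Introduction

A portfolio model specifies how risk is measured and how it is traded against expected return. Markowitz [1] measured risk by variance. Konno and Yamazaki [2] used absolute deviation and obtained a linear program. Cai et al. [3] took the largest absolute deviation among the individual holdings and solved the resulting model explicitly when short sales are forbidden. Meng et al. [5] admitted short sales and the deviation measures of Rockafellar et al. [4]. They found the efficient portfolios by analyzing the optimality conditions of weighted-sum problems.

For investors who rebalance, Li and Ng [6] solved the multi-period mean-variance problem, and Yu et al. [7] treated the multi-period minimax problem. Yang and Luo [8] carried the model of [5] over to several periods. Their main result, Theorem 2 of [8], gives the solution of the linear program that arises at each stage of the backward recursion.

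To our knowledge, the argument in [8] is the only published proof of that result. It introduces $2n+1$ multipliers for $n$ assets, divides the assets into four classes by complementary slackness, and imports from [5] a lemma on the shape of a piecewise linear function. It treats the three possible signs of a recursion coefficient separately and then works through four subcases.

The present paper makes three contributions. First, it replaces this analysis with one inequality and its equality case. The inequality proves all four subcases at once and also locates the existence threshold. No multiplier system is solved, and no lemma of [5] or [8] is used. Second, it corrects two points at which the published statement fails. Third, it derives optimality over the whole horizon by a telescoping sum, provided that returns are independent across periods, every stage is solvable, and the strategy keeps wealth positive.

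The tools are classical. The inequality is Hölder's inequality for weighted $\ell_1$ and $\ell_\infty$ norms, used as a weak duality bound. Subtracting a cut-off level and comparing term by term is the device behind the Neyman–Pearson lemma [9] and Dantzig's rule for the continuous knapsack problem [10]. The function $g$ and the vectors $\alpha_k$ below come from [5,8], and our cut-off level is a rescaling of the budget multiplier in [8]. Related problems with the square root of a quadratic form as the risk were solved by Landsman [11] and, over several periods, by Bannister et al. [12]. What is new here is the direct proof of the theorem of [8] and the corrections to its statement.

Section 2 recalls the model. Section 3 presents the theorem, compares it with the published version, and applies it to the whole horizon. Section 4 summarizes, and Appendix A proves the theorem.

Throughout, $E$ denotes expectation, $I=\{1,\dots,n\}$ and $e=(1,\dots,1)^T\in\mathbb R^n$.

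## 2. Notation and Problem Formulation

There are $n$ risky assets and $N$ periods. In period $t$, the assets have a square-integrable return vector $R_t$ with mean $r_t$. The number $q_{t,j}$ is a symmetric deviation measure of $R_{t,j}$, such as its standard, absolute or lower semi-absolute deviation.

**Assumption 1.** For every $t$, we have $r_{t,1}\le\dots\le r_{t,n}$ and $q_{t,j}>0$ for all $j\in I$.

**Remark 1.** In [8], the means are strictly ordered. The proof below also permits ties.

The investor holds the amounts $x_t\in\mathbb R^n$ in period $t$, and $y_t$ bounds the risk of each holding. Starting from $V_0>0$ and $W_0=0$, wealth and accumulated risk satisfy

$$
V_t=V_{t-1}+R_t^Tx_t,\qquad W_t=W_{t-1}+y_t,\qquad e^Tx_t=V_{t-1},\qquad q_{t,j}|x_{t,j}|\le y_t\quad(j\in I). \tag{1}
$$

As in [8], wealth is required to stay positive. For a given $\lambda>0$, the investor minimizes $E(\lambda W_N-V_N)$.

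The recursion in [8] uses value functions $\lambda W_t-c_{t+1}V_t$, where $c_{N+1}=1$. Given $W_{t-1}$ and $V_{t-1}$, stage $t$ minimizes

$$
\lambda(W_{t-1}+y_t)-c_{t+1}(V_{t-1}+r_t^Tx_t)
$$

under the last two constraints in (1). This is problem (15) of [8].

Fix $t$, write $c=c_{t+1}$ and $V=V_{t-1}$, and omit the subscript $t$ elsewhere. After the constant $\lambda W_{t-1}-cV$ is removed, the stage problem reads

$$
\begin{aligned}
\text{minimize}\quad & F(x,y):=\lambda y-c\,r^Tx\\
\text{subject to}\quad & q_j|x_j|\le y\quad(j\in I),\qquad e^Tx=V.
\end{aligned} \tag{2}
$$

## 3. Analytic Solution

Define the continuous function

$$
g(a):=\sum_{j=1}^n\frac{|r_j-a|}{q_j},\qquad a\in\mathbb R .
$$

It tends to $+\infty$ as $a\to\pm\infty$, so we set $r_0=-\infty$, $r_{n+1}=+\infty$ and $g(\pm\infty)=+\infty$.

For $k=1,\dots,n+1$, define $\alpha_k\in\mathbb R^n$ and $s_k\in\mathbb R$ by

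$$
(\alpha_k)_j:=\begin{cases}-1/q_j,& j<k,\\ \phantom{-}1/q_j,& j\ge k,\end{cases}
\qquad s_k:=e^T\alpha_k .
$$

The numbers $s_k$ decrease strictly from $s_1>0$ to $s_{n+1}=-s_1<0$. Hence the indices

$$
m^+:=\max\{j\in I\mid s_j>0\},\qquad m^-:=\min\{j\in I\mid s_{j+1}<0\}
$$

exist, and

$$
s_m\ge0\ge s_{m+1}\qquad\text{for } m\in\{m^+,m^-\}. \tag{3}
$$

The whole argument rests on the following inequality and its equality case.

**Lemma 1.** *Let Assumption 1 hold and let $a\in\mathbb R$.*

(a) *If $q_j|x_j|\le y$ for all $j\in I$, then $|(r-ae)^Tx|\le g(a)\,y$.*

(b) *If $r_{k-1}\le a\le r_k$, then $(r-ae)^T\alpha_k=g(a)$.*

**Proof.** For (a), apply the triangle inequality and $|x_j|\le y/q_j$. For (b), note that $r_j-a\le0$ when $j<k$ and $r_j-a\ge0$ when $j\ge k$. The $j$-th term of the inner product is therefore $|r_j-a|/q_j$. $\square$

The next result is Theorem 2 of [8] in corrected form. Its proof is in Appendix A.

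**Theorem 1.** *Let Assumption 1 hold, and let $V>0$, $\lambda>0$ and $c\in\mathbb R$. For $s_k\ne0$, put*

$$
x^*=V\frac{\alpha_k}{s_k},\qquad y^*=\frac{V}{|s_k|}. \tag{4}
$$

(1) *If $c=0$, then (4) with $k=1$ is optimal for problem (2).*

(2) *If $c\ne0$, put $\mu=\lambda/|c|$. Problem (2) has an optimal solution if and only if $\mu\ge g(r_{m^+})$, and otherwise it is unbounded below. When $\mu\ge g(r_{m^+})$, the following rules specify exactly one index $k$, and (4) is optimal for this index:*

- (i) *if $c>0$ and $g(r_1)\le\mu$, then $k=1$;*
- (ii) *if $c>0$ and $g(r_{j_0})\le\mu<g(r_{j_0-1})$ with $2\le j_0\le m^+$, then $k=j_0$;*
- (iii) *if $c<0$ and $g(r_n)\le\mu$, then $k=n+1$;*
- (iv) *if $c<0$ and $g(r_{j_0-1})\le\mu<g(r_{j_0})$ with $m^-+1\le j_0\le n$, then $k=j_0$.*

Taking $t=N$ gives Lemma 2 of [8]. Taking $t=N-1$ gives the corrected form of Theorem 1 of [8].

**Remark 2.** The statement differs from the published one in two places.

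- In [8], the existence condition is printed as $\lambda\ge g(r_{m^+})$, without the factor $|c|$. The appendix of [8] itself works with $\lambda/|c|$.
- In [8], $m^-$ is defined as $\min\{j\in I\mid s_j<0\}$. This exceeds our $m^-$ by one, and it is undefined when $s_n\ge0$. The published rule (iv) consequently misses the value $j_0=m^-+1$ in our notation.

Each published case is among (i)–(iv). Theorem 1 therefore proves the optimality of every portfolio prescribed by Theorem 2 of [8].

The following example shows that both changes are needed, even for coefficients $c$ produced by the recursion.

**Example 1.** Let $N=2$ and $n=3$. Take the means $(0,\,0.1,\,0.2)^T$ in both periods, with $q_{1,j}=1/200$ and $q_{2,j}=1/10$ for all $j$. For $\lambda\ge3$, rule (i) applies in period 2, and the recursion (5) below gives $c_2=(33-\lambda)/30$.

In period 1,

$$
(s_1,s_2,s_3,s_4)=(600,200,-200,-600),\qquad \big(g(r_1),g(r_2),g(r_3)\big)=(60,40,60).
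$$

Thus $m^+=m^-=2$. The published existence condition is $\lambda\ge40$, and the published rule (iv) has an empty range of indices.

| $\lambda$ | $c_2$ | $\mu$ | Problem (2) in period 1 | Published statement |
|---|---|---|---|---|
| $27$ | $1/5$ | $135$ | solved by $k=1$ | asserts that no solution exists |
| $93$ | $-2$ | $46.5$ | solved by $k=3$ | specifies no index |
| $153$ | $-4$ | $38.25$ | unbounded below | asserts that a solution exists |

The last row can be checked directly. Adding $(200,0,-200)^T$ to $x$ and $1$ to $y$ preserves feasibility and changes $F$ by $153-160=-7$.

We now restore the subscript $t$. Starting from $c_{N+1}=1$, and for as long as the stages are solvable, let $k_t$ be the index given by Theorem 1 with $c=c_{t+1}$. Define

$$
c_t:=c_{t+1}\left(1+\frac{r_t^T\alpha_{t,k_t}}{s_{t,k_t}}\right)-\frac{\lambda}{|s_{t,k_t}|}. \tag{5}
$$

This is the recursion of [8]. Call a strategy *admissible* if each $(x_t,y_t)$ is a square-integrable function of $R_1,\dots,R_{t-1}$, the relations (1) hold, and wealth stays positive almost surely.

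**Corollary 1.** *Let Assumption 1 hold, let $R_1,\dots,R_N$ be independent, and suppose that $\lambda\ge|c_{t+1}|\,g_t(r_{t,m_t^+})$ for $t=N,\dots,1$. Then every admissible strategy satisfies*

$$
E(\lambda W_N-V_N)\ge-c_1V_0 .
$$

*If the strategy that uses (4) with $k=k_t$ in every period keeps wealth positive, then it attains this bound and is optimal.*

**Proof.** By Theorem 1 and (5), almost surely

$$
\lambda y_t-c_{t+1}(V_{t-1}+r_t^Tx_t)\ge-c_tV_{t-1},
$$

with equality for (4). Independence gives $E(V_{t-1}+r_t^Tx_t)=E(V_t)$, and hence

$$
\lambda E(y_t)\ge c_{t+1}E(V_t)-c_tE(V_{t-1}).
$$

Summing over $t$ proves the bound and the case of equality. The strategy (4) is square integrable because its wealth is $V_0$ times a product of independent square-integrable factors. $\square$

## 4. Conclusions

With positive wealth and positive deviations, the stage problem of the dynamic minimax model is solved by one weighted triangle inequality. For $c\neq0$, the investor chooses a cut-off return $a$ with $g(a)=\lambda/|c|$ and takes positions of equal risk and opposite signs on its two sides. The minimum of $g$, attained at a weighted median of the expected returns, is the exact existence threshold for $\lambda/|c|$. This yields all the portfolio formulas of Yang and Luo, together with the correct existence condition and a complete list of cases.

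## Appendix A

This appendix proves Theorem 1, using only Lemma 1 and the intermediate value theorem.

**Proof.** Whenever $s_k\ne0$, the point (4) is feasible, since $e^Tx^*=V$ and $q_j|x_j^*|=y^*$ for all $j$. In particular, $k=1$ gives a feasible point.

If $c=0$, every feasible point has $V=e^Tx\le s_1y$. Hence $F(x,y)=\lambda y\ge\lambda V/s_1$, with equality at (4) for $k=1$. This proves (1). From now on, let $c\neq0$.

*Optimality.* In each of (i)–(iv), we have $cs_k>0$, and $\mu$ lies between $g(r_{k-1})$ and $g(r_k)$. The intermediate value theorem gives a real number $a$ with $r_{k-1}\le a\le r_k$ and $g(a)=\mu$. For every feasible $(x,y)$, the constraint $e^Tx=V$ and Lemma 1(a) yield

$$
F(x,y)+caV=|c|\,g(a)\,y-c\,(r-ae)^Tx\ \ge\ 0 .
$$

At $(x^*,y^*)$, Lemma 1(b) shows that the middle expression equals

$$
Vg(a)\left(\frac{|c|}{|s_k|}-\frac{c}{s_k}\right)=0 .
$$

Hence $(x^*,y^*)$ is optimal.

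*The threshold.* Let $m\in\{m^+,m^-\}$. By (3), some convex combination $d$ of $\alpha_m$ and $\alpha_{m+1}$ has $e^Td=0$. It also satisfies $q_j|d_j|\le1$ for all $j$. Lemma 1(b) applies at the point $r_m$ to both $\alpha_m$ and $\alpha_{m+1}$. Together with Lemma 1(a), this gives, for every $a\in\mathbb R$,

$$
g(r_m)=(r-r_me)^Td=r^Td=(r-ae)^Td\le g(a).
$$

Therefore $g(r_{m^+})=g(r_{m^-})=\min g=r^Td$.

For $h>0$, adding $h\,(\operatorname{sgn}(c)\,d,\,1)$ to a feasible point preserves feasibility and changes $F$ by $h|c|(\mu-\min g)$. If $\mu<\min g$, letting $h\to\infty$ shows that problem (2) is unbounded below.

*The index.* Let $\mu\ge\min g$. If $c>0$, the first $k\in I$ with $g(r_k)\le\mu$ is at most $m^+$, so it satisfies (i) or (ii). If $c<0$, the last $l\in I$ with $g(r_l)\le\mu$ is at least $m^-$, so $k=l+1$ satisfies (iii) or (iv). In both cases, an optimal solution exists by the first step.

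Finally, Lemma 1(b) gives $g(r_{j-1})-g(r_j)=(r_j-r_{j-1})s_j$ for $2\le j\le n$. The values $g(r_j)$ are thus nonincreasing up to $m^+$ and nondecreasing from $m^-$ onward. For each sign of $c$, the ranges of $\mu$ in the rules are therefore disjoint, and $k$ is unique. $\square$
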